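\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{On the Gaussian approximation of L\'evy-driven linear noise and the limits to improving the Whittle estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
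\maketitle

\begin{abstract}
A continuous-time linear noise, driven by a non-Gaussian L\'evy process with eight moments, is observed on a bounded interval. Its transfer function is smooth, has no zeros and decays like $|\lambda|^{-s}$, with matching bounds on the derivatives. It is proved that a change of phase alone, keeping the kernel causal and integrable, can bring the law of the whole path arbitrarily close in total variation to the Gaussian law with the same spectrum if and only if $s>3/4$. For the pendulum model of Ivanov, Leonenko and Orlovskyi this yields, for every such driver, a local asymptotic minimax lower bound that matches the limit of their Whittle covariance matrices as the weight function flattens. In this bound the phase is known, but it depends either on the horizon or discontinuously on the parameter.
\end{abstract}

\section{Introduction}

Ivanov, Leonenko and Orlovskyi \cite{ILO} proved that the Whittle estimator, computed from the residuals of a nonlinear regression observed on $[0,T]$, is asymptotically normal at the rate $T^{-1/2}$ when the noise is a L\'evy-driven moving average. The kernel of the noise has to be causal, integrable and square integrable. Their other conditions on it involve only the modulus of its Fourier transform. Whittle-type estimators for L\'evy-driven models remain in use; see, for example, Bosserhoff et al.\ \cite{BFS}.

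One expects such an estimator to be far from optimal when the driver has jumps, since it ignores them. Likelihood methods for a continuously observed L\'evy-driven Ornstein--Uhlenbeck process were developed by Mai \cite{Mai}. With a compound Poisson driver the drift parameter can even be recovered exactly; see Lu \cite{Lu}. The same happens in the pendulum example of \cite{ILO} (Remark \ref{rem:exact} below). The question studied here is whether any gain is guaranteed by the assumptions of \cite{ILO} once the driver is known to be, say, a Poisson process.

We show that no gain is guaranteed. Let the driver be non-Gaussian with eight moments, and let the transfer function be a smooth nonvanishing symbol of order $-s$ (conditions \textbf{A$_1$}, \textbf{A$_2$}). If $s>3/4$, there are causal integrable kernels with the same spectral density for which the entire path on $[0,T]$ is as close to Gaussian in total variation as we please (Theorem \ref{thm:up}). If $s\le3/4$, the distance has an explicit positive lower bound valid for all integrable kernels (Theorem \ref{thm:low}). For the damping and the frequency of the pendulum, the Gaussian information bound is therefore a local minimax lower bound under every such driver (Theorem \ref{thm:minimax}). The covariance matrices of \cite{ILO} approach this bound as the weight function flattens. The phase in Theorem \ref{thm:minimax} depends either on $T$ or discontinuously on the parameter; the latter is permitted in \cite{ILO}.

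That linear filtering can make a process nearly Gaussian is classical; see Mallows \cite{Mal}. Bickel and B\"uhlmann \cite{BB} described the closure of discrete-time linear processes, also under total variation convergence of finite-dimensional distributions. Quantitative total variation or entropy bounds were obtained by Bubeck and Ganguly \cite{BG} for linear images of vectors with independent smooth coordinates, by Bally and Qin \cite{BQ} for marginals of jump equations, and by Carpentier, Duval and Mariucci \cite{CDM} for finitely many increments of the small jumps of a L\'evy process. All these results concern finitely many observations. As noted in \cite{CDM}, a continuous record separates a jump L\'evy process from a Gaussian one. High-frequency tests of Gaussianity for mixed moving averages with regular kernels were recently constructed by N\o rgaard and Sauri \cite{NS}. In Theorem \ref{thm:up} the record is continuous, the driver is fixed and may have a single jump size, and the spectral density is prescribed exactly. We know of no earlier approximation of this kind, nor of the threshold $3/4$.

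Several tools are borrowed. Integration by parts with respect to jump times goes back to Carlen and Pardoux \cite{CP}, and our bound on the resulting score follows the variational method of Ball, Barthe and Naor \cite{BBN}. All-pass filters that produce long trains of echoes come from artificial reverberation \cite{SL}. Fourth-order statistics are a standard test of Gaussianity \cite{CDM,NS}.

\section{Setting}

We observe
\[
 X(t)=g(t)+\varepsilon_b(t),\quad t\in[0,T],\qquad
 \varepsilon_b(t)=\int_\R b(t-x)\,dL(x),
\]
where $g$ is the regression function and $b\in L_2(\R)$ is a real kernel. Knowledge of $g$ can only help the statistician, so for lower bounds we take $g=0$.

We write $\widehat h(\lambda)=\F h(\lambda)=\int e^{-\ii\lambda t}h(t)\,dt$ and $\jp x=(1+x^2)^{1/2}$. A function is \emph{causal} if it vanishes on $(-\infty,0)$. A \emph{symbol of order $m$} is a smooth function $\mu$ with $|\mu^{(r)}(\lambda)|\le C_r\jp\lambda^{m-r}$ for all $r\ge0$. For vectors and tensors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm. Finally, $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

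\medskip
\textbf{A$_1$.} $L$ is a two-sided L\'evy process with L\'evy measure $\Pi\ne0$, and $\E L(1)=0$, $\E L(1)^2=1$, $\E L(1)^8<\infty$.

\medskip
The cumulants of $L(1)$ are $d_2=1$ and $d_r=\int y^r\,\Pi(dy)$, $3\le r\le8$. In particular $d_4>0$.

\medskip
\textbf{A$_2$.} The kernel $a$ is real and causal, $\widehat a$ is a symbol of order $-s$ for some $s>1/2$, and $|\widehat a(\lambda)|\ge c\jp\lambda^{-s}$ with $c>0$.

\medskip
This condition holds for the Gamma kernels $t^{\alpha}e^{-\varkappa t}\mathbf 1_{t>0}$, $\alpha>-1/2$, $\varkappa>0$, with $s=\alpha+1$. It also holds for causal CARMA$(p,q)$ kernels with positive spectral density, with $s=p-q$.

\begin{definition}
$\mathcal K(a)$ is the set of real causal $b\in L_1(\R)\cap L_2(\R)$ with $|\widehat b|=|\widehat a|$.
\end{definition}

All the processes $\varepsilon_b$, $b\in\mathcal K(a)$, have the spectral density $f=|\widehat a|^2/(2\pi)$. We denote by $P_b^T$ the law of $\varepsilon_b$ in $L_2[0,T]$, and by $Q_a^T$ the law of the centred stationary Gaussian process with spectral density $f$.

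\begin{definition}
A \emph{causal all-pass filter} is an operator $Uh=\F^{-1}(B\widehat h)$ on $L_2(\R)$, with $|B|=1$, that preserves real functions and causal functions. The function $B$ is its transfer function.
\end{definition}

\begin{remark}
Kernels are allowed to change sign. They are introduced as nonnegative in \cite{ILO}, but the pendulum kernel treated there changes sign as well.
\end{remark}

Throughout, $\zeta$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The positive constants $c$, $C$ may change from line to line.

\section{Gaussian approximation of the noise in total variation}

\begin{theorem}\label{thm:up}
Let $s>3/4$. There are causal all-pass filters $U_n$, $n\ge n_0$, depending only on $s$, with the following property. Under conditions \textbf{A$_1$} and \textbf{A$_2$} the kernels $b_n=U_na$ belong to $\mathcal K(a)$, and for every $T>0$
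\[
 \|b_n\|_1\le Cn^{1/2},\qquad \TV\bigl(P_{b_n}^T,\,Q_a^T\bigr)\le Cn^{-1/2}.
\]
Here $C$ depends only on $T$, $s$, the law of $L$ and the constants in \textbf{A$_2$}.
\end{theorem}

The following heuristic explains the exponent. A bounded window carries about $R$ degrees of freedom at frequencies of order $R$. Spread this part of the kernel over $D$ separated echoes of width $1/R$. Each degree of freedom then has excess kurtosis of order $R/D$, and the squares of these add up to $R^3/D^2$. The cost in $L_1$ is $R^{-s}D^{1/2}$. Both quantities are small when $R^{3/2}\ll D\ll R^{2s}$.

The proof rests on three lemmas. The first one supplies the filters. Fix $\nu\in(3/2,2)$ and put
\[
 R_j=1.01^{\,j},\qquad D_j=nR_j^{\nu},\qquad j\ge0.
\]
Let $\psi_j\ge0$ be smooth even functions such that $\sum_j\psi_j=1$, $|\psi_j^{(r)}|\le C_rR_j^{-r}$, $\supp\psi_0\subset[-R_1,R_1]$, and $\supp\psi_j\subset\{R_{j-1}\le|\lambda|\le R_{j+1}\}$ for $j\ge1$.

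\begin{lemma}\label{lem:filter}
For $n\ge n_0(\nu)$ there is a causal all-pass filter $U_n$ whose transfer function $B_n$ is smooth, has polynomially bounded derivatives, and has the following property. For every symbol $\mu$ of order $m$ the functions $k_j=\F^{-1}(\psi_j\mu B_n)$ satisfy
\begin{align}
 \|k_j\|_1&\le C(1+j)R_j^mD_j^{1/2},\label{k1}\\
 \sup_x\int_x^{x+1}|k_j(t)|^2dt&\le CR_j^{2m+1}D_j^{-1},\label{k2}\\
 |k_j(x)|&\le C_K(D_j+|x|)^{-K}\quad\text{if }|x/D_j-1|\ge0.07,\quad K\ge1.\label{k3}
\end{align}
The constants depend only on $\nu$, $m$, $K$ and the symbol bounds for $\mu$.
\end{lemma}

Lemma \ref{lem:filter} is proved in Appendix \ref{app}. The other two lemmas give a central limit theorem in total variation whose constant does not depend on the dimension. They concern a function $u:\R\to\R^N$ subject to the next condition.

\medskip
\textbf{N.} The components of $u$ are Schwartz functions. For some $A\ge1$ and some real $\sigma\in C_c^\infty(\R)$ with $|\sigma'|\le1$, the functions $u$, $p=\sigma u'$ and $q=\sigma p'$ satisfy $|u|,|p|,|q|\le1$ and
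\[
 \int uu^\top dx=I,\qquad A^{-1}I\le\int pp^\top dx\le AI,\qquad \int qq^\top dx\le AI,
\]
\[
 \delta:=\int\bigl(|u|^6+|p|^6+|q|^6\bigr)dx+\Bigl|\int u^{\otimes3}dx\Bigr|^2\le1.
\]

For $v\in\{u,p,q\}$, the inequality $2|v(x)|^2|v(x')|^2\le|v(x)|^4+|v(x')|^4$ gives
\begin{equation}\label{four}
 \iint\bigl(v(x)\cdot v(x')\bigr)^4dxdx'\le\iint|v(x)|^2|v(x')|^2\bigl(v(x)\cdot v(x')\bigr)^2dxdx'\le A\int|v|^6dx\le A\delta.
\end{equation}

\begin{lemma}\label{lem:ibp}
Assume \textbf{N}. Let $\Pi_0\ne0$ be a finite measure with compact support in $\R\setminus\{0\}$, let $\{(x_i,y_i)\}$ be a Poisson point process with intensity $dx\,\Pi_0(dy)$, and put $Y=\sum_iy_iu(x_i)$. There are functionals $\chi\in[0,1]$ and $\varrho\in\R^N$ of the point process such that
\[
 \E(1-\chi)\le C\delta,\qquad \E\varrho\varrho^\top\le CI,\qquad
 \E[\chi\nabla F(Y)]=\E[F(Y)\varrho],\quad F\in C_b^1(\R^N).
\]
The constant $C$ depends only on $A$ and $\Pi_0$.
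\end{lemma}

\begin{proof}
Put $p_i=y_ip(x_i)$ and $q_i=y_iq(x_i)$, so that $|p_i|,|q_i|\le C$, and let
\[
 \Gamma=\sum_ip_ip_i^\top,\qquad \Xi=\sum_iq_iq_i^\top,\qquad \Delta=\Gamma-\E\Gamma.
\]
The fourth moment of a compensated Poisson integral consists of one cumulant term and three pairings. Hence
\[
 \E\tr\Delta^4\le C\int|p|^8dx+C\iint\Bigl[2|p(x)|^2|p(x')|^2\bigl(p(x)\cdot p(x')\bigr)^2+\bigl(p(x)\cdot p(x')\bigr)^4\Bigr]dxdx',
\]
which is at most $C\delta$ by \eqref{four}. The same bound holds for $\Xi-\E\Xi$, so $\E\|\Xi\|\le C$.

Choose $c_0>0$, depending on $A$ and $\Pi_0$, with $\E\Gamma\ge2c_0I$, and set $\chi=1-\zeta(c_0^{-4}\tr\Delta^4)$. Then $\E(1-\chi)\le C\delta$. The function $\chi$ and its derivatives vanish unless
\begin{equation}\label{good}
 \tr\Delta^4\le c_0^4,\qquad\text{and then}\qquad c_0I\le\Gamma\le CI.
\end{equation}

Let $\supp\sigma\subset(-M,M)$. Condition on the points with $|x_i|>M$ and on the number and marks of the others. The remaining positions are uniformly distributed on a cube. Write $\partial_i=\partial/\partial x_i$ and $\D_i=\sigma(x_i)\partial_i$, so that $\D_iY=p_i$ and $\D_ip_i=q_i$. For $h\in\R^N$ define a vector field $V$ on the cube by
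\[
 z=\chi\Gamma^{-1}h,\qquad V_i=\sigma(x_i)\,p_i\cdot z,
\]
with $z=0$ when $\chi=0$. Then $\sum_iV_i\partial_iY=\Gamma z=\chi h$. Since $V_i$ vanishes near the faces $x_i=\pm M$,
\[
 \E[\chi\,h\cdot\nabla F(Y)]=-\E[F(Y)\dv V].
\]
Define $\varrho$ by $\varrho\cdot h=-\dv V$.

Because $p$ vanishes near $\pm M$, the field $V$ is smooth on the torus obtained by identifying opposite faces. Two integrations by parts give
\[
 \E(\dv V)^2=\E\sum_{i,j}\partial_jV_i\,\partial_iV_j=\E\sum_{i,j}m_{ij}m_{ji}\le\E\sum_{i,j}m_{ij}^2,
\]
where $m_{ij}=\mathbf 1_{i=j}\,(q_i+\sigma'(x_i)p_i)\cdot z+p_i\cdot\D_jz$. Therefore
\[
 \sum_{i,j}m_{ij}^2\le4z^\top(\Xi+\Gamma)z+2\|\Gamma\|\sum_j|\D_jz|^2,
\]
\[
 \D_jz=(\D_j\chi)\Gamma^{-1}h-\Gamma^{-1}(p_jq_j^\top+q_jp_j^\top)z.
\]
We have $\D_j\tr\Delta^4=8q_j^\top\Delta^3p_j$. On the event \eqref{good} this gives
\[
 \sum_j(\D_j\chi)^2\le C\sum_j|\Delta^3p_j|^2=C\tr(\Delta^6\Gamma)\le C.
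\]
Also $\sum_j|(p_jq_j^\top+q_jp_j^\top)z|^2\le Cz^\top(\Xi+\Gamma)z$. Thus $\sum m_{ij}^2\le C(1+\|\Xi\|)|h|^2$, and $\E(\varrho\cdot h)^2\le C|h|^2$.
\end{proof}

\begin{lemma}\label{lem:clt}
Under conditions \textbf{A$_1$} and \textbf{N}, the total variation distance between the law of $\int u\,dL$ and $N(0,I)$ is at most $C\delta^{1/2}$, where $C$ depends only on $A$ and the law of $L$.
\end{lemma}

\begin{proof}
Let $\xi_t$ be a L\'evy process in $\R^N$ with $\xi_1$ distributed as $\int u\,dL$, and let $W_t$ be an independent standard Brownian motion in $\R^N$. Both are centred and have the same covariance. So the difference of their generators, applied to $G\in C_b^\infty(\R^N)$, is
\[
 \mathcal AG(z)=\iint\Bigl[G(z+yu)-G(z)-y\,\nabla G(z)\cdot u-\tfrac12y^2\,\nabla^2G(z)\cdot u^{\otimes2}\Bigr]\Pi(dy)\,dx,
\]
where $u=u(x)$. Suppose that
\begin{equation}\label{smooth}
 \sup_z|\nabla^mG(z)|\le C,\qquad 3\le m\le6.
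\end{equation}
Taylor's formula gives
\[
 |\mathcal AG|\le C\sum_{m=3}^5\Bigl|\int u^{\otimes m}dx\Bigr|+C\int|u|^6dx\le C\delta^{1/2}.
\]
For $m=4,5$ we used the identity $|\int u^{\otimes m}dx|^2=\iint(u(x)\cdot u(x'))^mdxdx'$ and \eqref{four}. Differentiating $\E G(\xi_t+W_{1/2-t})$ in $t\in[0,1/2]$, we conclude that \eqref{smooth} implies
\begin{equation}\label{swap}
 |\E G(\xi_{1/2})-\E G(W_{1/2})|\le C\delta^{1/2}.
\end{equation}

Let $12\Pi_0$ be a nonzero restriction of $\Pi$ to a compact subset of $\R\setminus\{0\}$. Then $\xi_{1/2}$ has the law of $S=Y_1+\dots+Y_6+Z$, where the summands are independent and the $Y_l$ are copies of $Y$ from Lemma \ref{lem:ibp}. Let $\chi_l,\varrho_l$ be the corresponding functionals. For $F\in C_b^\infty(\R^N)$ with $|F|\le1$ put
\[
 G_1(z)=\E[\chi_1\cdots\chi_6F(z+S)],\qquad G_2(z)=\E F(z+W_{1/2}).
\]
Then $|G_1(z)-\E F(z+S)|\le C\delta$. Applying Lemma \ref{lem:ibp} to $Y_1,\dots,Y_m$ in turn, we get
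\[
 \nabla^mG_1(z)=\E\bigl[F(z+S)\,\chi_{m+1}\cdots\chi_6\;\varrho_1\otimes\dots\otimes\varrho_m\bigr].
\]
By independence, the second moment matrix of $\varrho_1\otimes\dots\otimes\varrho_m$ is at most $C^mI$. Pairing with a unit tensor and using the Cauchy--Schwarz inequality shows that $G_1$ satisfies \eqref{smooth}. The same argument applies to $G_2$: split $W_{1/2}$ into six $N(0,I/12)$ summands $Y_l$ and take $\chi_l=1$, $\varrho_l=12Y_l$.

By \eqref{swap}, consecutive terms of the list
\[
 \E F(\xi_1),\quad \E G_1(\xi_{1/2}),\quad \E G_1(W_{1/2}),\quad \E G_2(\xi_{1/2}),\quad \E G_2(W_{1/2})=\E F(W_1)
\]
differ by at most $C\delta^{1/2}$. It remains to take the supremum over $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Choose $\nu\in(3/2,2)$ with $\nu<2s$, and take $U_n$ from Lemma \ref{lem:filter}. By \eqref{k1} with $\mu=\widehat a$,
\[
 \|b_n\|_1\le Cn^{1/2}\sum_j(1+j)R_j^{\nu/2-s}\le Cn^{1/2}.
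\]
Hence $b_n\in\mathcal K(a)$. It is enough to prove the second bound for large $n$.

\emph{Step 1. Reduction to finite dimension.} Let $H$ be the space of functions $h=a*\varphi$ with real $\varphi\in C_c^\infty(-T,0)$. Its elements are Schwartz functions, and
\[
 \int_0^T\varphi(-t)\varepsilon_{b_n}(t)\,dt=\int(U_nh)(-x)\,dL(x).
\]
Countably many such functionals generate the Borel $\sigma$-field of $L_2[0,T]$, and reflection preserves the law of the random measure $dL$. Replacing $L$ by a Brownian motion produces the law $Q_a^T$. So it suffices to bound the distance between the law of $\int u\,dL$ and $N(0,I)$ for
\[
 u=(U_nh_1,\dots,U_nh_N),
\]
uniformly over all $N$ and all orthonormal $h_1,\dots,h_N\in H$. The function $u$ is Schwartz and $\int uu^\top dx=I$. We verify the rest of \textbf{N}, with $A\le C$ and $\delta\le C/n$.

\emph{Step 2. Localization.} Multiplication by a fixed $C_c^\infty$ function is bounded on the Sobolev space $H^{-s}(\R)$. By \textbf{A$_2$} and the Leibniz rule for $\widehat a\,\widehat\varphi$, for every integer $K\ge0$,
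\begin{equation}\label{loc}
 \|\jp t^Kh\|_2\le C\sum_{r\le K}\|t^r\varphi\|_{H^{-s}}\le C\|\varphi\|_{H^{-s}}\le C_K\|h\|_2,\qquad h\in H.
\end{equation}
Let $\mu$ be a symbol of order $m\in\{-1,0,1,2\}$, and let $k_j$ be as in Lemma \ref{lem:filter}. By \eqref{loc},
\[
 |k_j*h(x)|^2\le C_K\|h\|_2^2\int|k_j(x-t)|^2\jp t^{-2K}dt.
\]
Put $J_j=[0.9D_j,1.1D_j]$ and $\epsilon_j=(R_j/D_j)^{1/2}$. If $x\notin J_j$ and $|(x-t)/D_j-1|<0.07$, then $|t|\ge c(D_j+|x|)$. Moreover $(D_j+|x-t|)\jp t\ge c(D_j+|x|)$ for all $x,t$. Thus \eqref{k2} and \eqref{k3}, with $K$ large, give
\begin{equation}\label{piece}
 |k_j*h(x)|\le C\|h\|_2\bigl(R_j^m\epsilon_j\mathbf 1_{J_j}(x)+(D_j+|x|)^{-5}\bigr).
\end{equation}

Set $\sigma(x)=\jp{x/n}^{-1/\nu}$ and $U^\mu h=\F^{-1}(\mu B_n\widehat h)=\sum_jk_j*h$. Then $|\sigma'|\le1/n$, and $\sigma$ is comparable to $R_j^{-1}$ on $J_j$. Using \eqref{piece} outside $J_j$, we obtain
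\[
 \sigma(x)^m|U^\mu h(x)|\le C\sum_jR_j^{-m}|k_j*h(x)|\mathbf 1_{J_j}(x)+C\|h\|_2(n+|x|)^{-3}.
\]
The intervals $J_j$ have bounded overlap, and $\sum_jR_j^{-2m}\|k_j*h\|_2^2\le C\|h\|_2^2$ by the Plancherel identity. Consequently
\begin{align}
 \|\sigma^mU^\mu h\|_2&\le C\|h\|_2,\label{L2}\\
 \sigma(x)^m|U^\mu h(x)|&\le C\|h\|_2\,e(x),\qquad e(x)=\sum_j\epsilon_j\mathbf 1_{J_j}(x)+(n+|x|)^{-3}.\label{pt}
\end{align}

\emph{Step 3. The bounds on $p$ and $q$.} We have $p=\sigma u'$ and $q=\sigma^2u''+\sigma'p$. Apply \eqref{L2} and \eqref{pt} with $\mu=(\ii\lambda)^m$, $m=0,1,2$, to unit vectors in the span of $h_1,\dots,h_N$. This gives the upper matrix bounds in \textbf{N} and $|u|+|p|+|q|\le Ce$. Since $\nu>3/2$,
\[
 \sup e\le Cn^{-1/2},\qquad \int e^6dx\le C\sum_jR_j^3D_j^{-2}+Cn^{-17}\le Cn^{-2}.
\]

For the lower matrix bound, \eqref{loc} gives $\|\widehat h\|_\infty\le C\|h\|_2$. So a small fixed neighbourhood of $0$ carries at most half of $\int|\widehat h|^2$. With $\mu(\lambda)=\ii\lambda/(1+\lambda^2)$, a symbol of order $-1$, it follows that
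\[
 c\|h\|_2^2\le\frac1{2\pi}\int\frac{\lambda^2|\widehat h(\lambda)|^2}{1+\lambda^2}\,d\lambda=\int(U_nh)'\,U^\mu h\,dx\le\|\sigma(U_nh)'\|_2\,\|\sigma^{-1}U^\mu h\|_2.
\]
By \eqref{L2} the last factor is at most $C\|h\|_2$. Hence $\int pp^\top dx\ge cI$.

To obtain compact support, replace $\sigma(x)$ by $\sigma(x)\zeta(2-|x|/M)$. As $M\to\infty$ the new $p,q$ converge to the old ones uniformly and in $L_2$. So all these bounds persist, up to a factor $2$, for large $M$.

\emph{Step 4. The third cumulant.} Take $\mu=1$ and $u_j=(k_j*h_1,\dots,k_j*h_N)$. Then
\[
 \int u^{\otimes3}dx=\sum_{i,j,l}\int u_i\otimes u_j\otimes u_l\,dx,\qquad
 |u_j(x)|\le C\bigl(\epsilon_j\mathbf 1_{J_j}(x)+(D_j+|x|)^{-5}\bigr).
\]
If $J_i\cap J_j\cap J_l=\emptyset$, then every $x$ lies outside one of the three intervals. Since $\sum_j|u_j|\le C$, these triples together contribute at most $C\sum_j\int(D_j+|x|)^{-5}dx\le Cn^{-4}$.

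If the three intervals meet, the ratios of $R_i,R_j,R_l$ are at most $11/9$. Suppose also that $i,j,l\ge1$. Then any frequencies in the supports of $\widehat u_i,\widehat u_j,\widehat u_l$ have absolute values with ratios at most $1.01^2\cdot11/9<2$. Three such numbers cannot add up to zero, so the integral vanishes. A bounded number of triples remain, each containing the index $0$, and each contributes $O(n\cdot n^{-3/2})$.

Thus $|\int u^{\otimes3}dx|\le Cn^{-1/2}$ and $\delta\le C/n$. Lemma \ref{lem:clt} completes the proof.
\end{proof}

\begin{remark}
The inequality $\nu<2s$ was used only to bound $\|b_n\|_1$. For every $s>1/2$ the proof gives causal kernels in $L_2(\R)$ with the same total variation bound. The obstruction in the next section is therefore due to the integrability required in \cite{ILO}.
\end{remark}

\section{Sharpness of the exponent}

\begin{theorem}\label{thm:low}
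Let \textbf{A$_1$} and \textbf{A$_2$} hold with $s\le3/4$. For every $T>0$ and every real $b\in L_1(\R)\cap L_2(\R)$ with $|\widehat b|=|\widehat a|$, causal or not,
\[
 \TV\bigl(P_b^T,\,Q_a^T\bigr)\ge\Bigl(35+\frac{d_8}{d_4^2\,T}\Bigr)^{-1}.
\]
\end{theorem}

So $\inf_{b\in\mathcal K(a)}\TV(P_b^T,Q_a^T)=0$ if and only if $s>3/4$. For Gamma kernels this means $\alpha>-1/4$.

\begin{proof}
Fix a real $\phi\in C_c^\infty(-1,0)$ with $\phi\ne0$ and $\int\phi=0$. Put $\phi_R(t)=R\phi(Rt)$ and let $R\to\infty$. Continuity of translations in $L_1$ gives $\|b*\phi_R\|_1\to0$. By \textbf{A$_2$} and the bound $|\widehat\phi(\lambda)|\le C\min(1,|\lambda|)$,
\[
 \|b*\phi_R\|_2^2\ge cR^{1-2s},\qquad \|\F(b*\phi_R)\|_\infty\le CR^{-s}.
\]
Hence $v=b*\phi_R/\|b*\phi_R\|_2$ satisfies $\|v\|_1^2=o(R^{1/2})$ and $|\widehat v|^2\le C/R$. Put $\kappa=\int v^4$ and $\rho(t)=\int v(t+x)v(x)\,dx$. H\"older's inequality gives $1\le\|v\|_1^2\,\kappa$. Together with the Plancherel identity this yields
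\begin{equation}\label{kap}
 R^{-1/2}=o(\kappa),\qquad \int\rho^2\le C/R,\qquad |\rho|\le1,\qquad \int|v|^3\le\kappa^{1/2}.
\end{equation}

Fix $S\in(0,T)$. For large $R$ the process
\[
 Z(t)=\frac{(\phi_R*\varepsilon_b)(t)}{\|b*\phi_R\|_2}=\int v(t-x)\,dL(x),\qquad t\in[0,S],
\]
is a function of the observed path. Consider the statistic
\[
 G=\int_0^S\bigl(Z(t)^4-6Z(t)^2+3\bigr)dt.
\]
Under $Q_a^T$ its second moment is $24\iint\rho(t-t')^4dtdt'=o(\kappa^2)$. Under $P_b^T$ its mean is $Sd_4\kappa$, and we now bound its second moment.

Write $c_{ij}(t,t')=\int v(t-x)^iv(t'-x)^jdx$, and let $[\,\cdot\,]$ denote the integral over $(t,t')\in[0,S]^2$. We use the moment--cumulant formula and the identity $z^4-6z^2+3=\E(z+\ii\eta)^4$, $\eta\sim N(0,1)$. They express $\E G^2$ as a sum over those partitions of a table with two rows of four entries that have no singleton and no two-element block within a row. A block with $i$ entries in the first row and $j$ in the second gives the factor $d_{i+j}c_{ij}$, and the product is integrated over $[0,S]^2$. We sort the partitions by block sizes and use \eqref{kap}.

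\begin{itemize}
\item Size $8$. Here $[c_{44}]=\int\bigl(\int_0^Sv(t-x)^4dt\bigr)^2dx\le S\kappa^2$.
\item Sizes $4+4$. There are $35$ partitions, each giving at most $d_4^2S^2\kappa^2$.
\item Sizes $4+2+2$, $3+3+2$ and $2+2+2+2$. These give $O(\kappa/R)$, $O(\kappa R^{-1/2})$ and $O(1/R)$. All three are $o(\kappa^2)$.
\item Sizes $6+2$. Since $c_{33}^2\le c_{22}c_{44}\le\kappa c_{44}$, we get $[\,|c_{33}c_{11}|\,]=O(\kappa^{3/2}R^{-1/2})=o(\kappa^2)$.
\item Sizes $5+3$. Up to symmetry the terms are $[c_{41}c_{03}]$ and $[c_{32}c_{12}]$. Integrating first in $t,t'$ and then using the Cauchy--Schwarz inequality, we get
\begin{align*}
 |[c_{41}c_{03}]|&\le\kappa^{1/2}[c_{44}]^{1/2}[c_{11}]^{1/2}=O(\kappa^{3/2}R^{-1/4})=o(\kappa^2),\\
 |[c_{32}c_{12}]|&\le[c_{33}c_{11}]^{1/2}[c_{22}^2]^{1/2}=o(\kappa^2).
\end{align*}
\end{itemize}

Thus $\E G^2\le(d_8S+35d_4^2S^2+o(1))\kappa^2$. For $r\in(0,1)$ the Paley--Zygmund inequality gives
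\[
 \liminf_{R\to\infty}P_b^T\{G>rSd_4\kappa\}\ge(1-r)^2\Bigl(35+\frac{d_8}{d_4^2\,S}\Bigr)^{-1}.
\]
The $Q_a^T$-probability of the same event tends to zero. Let $r\downarrow0$ and $S\uparrow T$.
\end{proof}

\section{Example. A minimax bound for the pendulum}

The example of \cite[Section 5]{ILO} has the kernel
\[
 a_\theta(t)=e^{-\alpha t}\,\frac{\sin\omega t}{\omega}\,\mathbf 1_{t\ge0},\qquad
 \widehat a_\theta(\lambda)=\frac1{\alpha^2+\omega^2-\lambda^2+2\ii\alpha\lambda}.
\]
Here $\theta=(\alpha,\omega)$ ranges over an open rectangle $\Theta$ with compact closure in $(0,\infty)^2$. Condition \textbf{A$_2$} holds with $s=2$, uniformly in $\theta$. Put
\[
 \Sigma(\theta)=\alpha\begin{pmatrix}1&-\alpha/\omega\\-\alpha/\omega&1+2\alpha^2/\omega^2\end{pmatrix}.
\]
By a \emph{loss function} we mean a bounded, uniformly continuous $\ell:\R^2\to[0,\infty)$ whose sublevel sets are convex and symmetric.

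\begin{theorem}\label{thm:minimax}
Assume \textbf{A$_1$}, and let $U_n$ be the filters of Theorem \ref{thm:up} for $s=2$. Consider either of the models
\[
 \textup{(i)}\ \ b_\theta=U_{n(T)}a_\theta,\qquad\qquad \textup{(ii)}\ \ b_\theta=U_{n(\theta)}a_\theta.
\]
The functions $n(T)$ and $n(\theta)$ can be chosen so that, for every $\theta_0\in\Theta$, every loss function $\ell$ and all estimators $\widetilde\theta_T$ based on $\{\varepsilon_{b_\theta}(t),\ t\in[0,T]\}$,
\begin{equation}\label{lam}
 \lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|\theta-\theta_0|\le cT^{-1/2}}\E_\theta\,\ell\bigl(T^{1/2}(\widetilde\theta_T-\theta)\bigr)\ \ge\ \int\ell\,dN\bigl(0,\Sigma(\theta_0)\bigr).
\end{equation}
The estimators may use the law of $L$ and the whole family $(b_\theta)$.
\end{theorem}

Model (ii) does not depend on $T$. Its kernels are causal, lie in $L_1\cap L_2$ and give exactly the pendulum spectral density. If $L$ has the exponential moment assumed in \cite{ILO}, this model satisfies all the conditions imposed there on the noise.

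Before the proof we compare $\Sigma$ with the limit covariance of the Whittle estimator. In \cite{ILO} the variance $\beta$ of $L(1)$ is estimated too, so that $f=\beta|\widehat a_\theta|^2/(2\pi)$. For a weight function $w$, and under their conditions on the regression, Theorem 2 of \cite{ILO} gives the covariance matrix $W=W_1^{-1}(W_2+V)W_1^{-1}$. At $\beta=1$, with $\mathbf s=\nabla_{(\theta,\beta)}\log f$,
\[
 W_1=\int\mathbf s\mathbf s^\top w\,d\lambda,\qquad W_2=4\pi\int\mathbf s\mathbf s^\top w^2d\lambda,\qquad V=d_4\int\mathbf s\,w\,d\lambda\int\mathbf s^\top w\,d\lambda.
\]
The weights $w_M(\lambda)=(1+\lambda^2/M^2)^{-3}$ are admissible. This is checked in \cite{ILO} for $M=1$, and rescaling $\lambda$ gives the general case.

\begin{lemma}\label{lem:W}
For $w=w_M$ the $\theta$-block of $W$ tends to $\Sigma(\theta)$ as $M\to\infty$.
\end{lemma}

\begin{proof}
We have $\mathbf s=(l,1)$, where $l=\nabla_\theta\log f=O(\jp\lambda^{-2})$. Put
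\[
 l_M=l-\frac{\int l\,w_M}{\int w_M}=l+O(1/M),\qquad A_M=\int l_Ml_M^\top w_M.
\]
The first two components of $W_1^{-1}\mathbf s$ form the vector $A_M^{-1}l_M$. Since $\int l_Mw_M=0$, the matrix $V$ does not contribute to the block, which equals
\[
 4\pi A_M^{-1}\Bigl(\int l_Ml_M^\top w_M^2\Bigr)A_M^{-1}\ \longrightarrow\ \mathcal I(\theta)^{-1},\qquad \mathcal I(\theta)=\frac1{4\pi}\int ll^\top d\lambda.
\]
In the coordinates $\vartheta=(2\alpha,\alpha^2+\omega^2)$ the score is $-2\operatorname{Re}(\ii\lambda\widehat a_\theta,\widehat a_\theta)$. By causality and the Plancherel identity, the information matrix in these coordinates is the Gram matrix of $a_\theta'$ and $a_\theta$, namely
\begin{equation}\label{gram}
 \operatorname{diag}\Bigl(\frac1{4\alpha},\ \frac1{4\alpha(\alpha^2+\omega^2)}\Bigr).
\end{equation}
Returning to $(\alpha,\omega)$ gives $\mathcal I(\theta)^{-1}=\Sigma(\theta)$.
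\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $Q_\theta^T=Q_{a_\theta}^T$. Under this law $(\varepsilon,\dot\varepsilon)$ is an ergodic Gaussian diffusion with
\[
 d\dot\varepsilon=-(\vartheta_1\dot\varepsilon+\vartheta_2\varepsilon)\,dt+d\mathsf W,
\]
where $\mathsf W$ is a Brownian motion. By Girsanov's theorem, the log-likelihood ratio of $\vartheta+h$ against $\vartheta$ is
\[
 -\int_0^T(h_1\dot\varepsilon+h_2\varepsilon)\,d\mathsf W-\frac12\int_0^T(h_1\dot\varepsilon+h_2\varepsilon)^2dt,
\]
plus the log-ratio of the two nondegenerate normal densities of the initial state. The covariance matrix of $(\dot\varepsilon,\varepsilon)$ is \eqref{gram}. So the family $Q_\theta^T$ is locally asymptotically normal with information $\Sigma(\theta)^{-1}$. The local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} states that \eqref{lam} then holds with the expectations taken under $Q_\theta^T$. The same formula and Pinsker's inequality give
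\begin{equation}\label{pins}
 \TV(Q_\theta^T,Q_{\theta'}^T)\le C(1+T)^{1/2}|\theta-\theta'|.
\end{equation}

By Theorem \ref{thm:up}, for every integer $k\ge1$ there is $n_k$ such that
\[
 \TV\bigl(P^T_{U_{n_k}a_\theta},\,Q^T_\theta\bigr)\le1/k,\qquad \theta\in\Theta,\quad T\le k.
\]
In model (i) take $n(T)=n_{\lceil T\rceil}$. Since $\ell$ is bounded, every risk differs from its Gaussian counterpart by $o(1)$, uniformly in $\theta$. This proves \eqref{lam}.

In model (ii) choose pairwise disjoint finite $1/k$-nets $\Theta_k$ of $\Theta$. Put $n(\theta)=n_k$ on $\Theta_k$ and $n(\theta)=n_0$ outside the nets. Given $\theta$, take $\theta'\in\Theta_{\lceil T\rceil}$ with $|\theta'-\theta|\le1/T$. By \eqref{pins},
\[
 \TV(P_{b_{\theta'}}^T,Q_\theta^T)\le CT^{-1/2},\qquad T^{1/2}|\theta'-\theta|\le T^{-1/2},\qquad T\ge1.
\]
Thus the supremum in \eqref{lam}, with $c+1$ in place of $c$, is at least the Gaussian supremum with $c$, minus $o(1)$.
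\end{proof}

\begin{remark}\label{rem:exact}
Some freedom in the phase is essential. Let $b_\theta=a_\theta$ and let $L$ be a compensated Poisson process of unit rate. Between jumps, $\dot\varepsilon$ solves the homogeneous pendulum equation. At a jump it changes by $1$, so on at least one side it is a nonzero damped sinusoid. This determines $\theta$ exactly, with probability at least $1-e^{-T}$. The models of Theorem \ref{thm:minimax} have the same driver and the same spectral density.
\end{remark}

\begin{remark}
Theorem \ref{thm:minimax} and Lemma \ref{lem:W} show that, under the assumptions of \cite{ILO}, no estimator can be guaranteed a local minimax risk below the limit, as $M\to\infty$, of the risks of the Whittle limit laws. We do not claim \eqref{lam} for a family whose phase is both independent of $T$ and smooth in $\theta$. Nor do we claim that the limit theorem of \cite{ILO}, which is stated for a fixed kernel, holds uniformly over $\mathcal K(a_\theta)$.
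\end{remark}

\begin{appendices}
\section{Construction of the all-pass filters}\label{app}

We prove Lemma \ref{lem:filter}. A unimodular multiplier with a prescribed group delay is built first and is then corrected to a causal one.

\emph{Step 1. The group delay.} Put $\ell_j=D_j^{-1/2}$, and take $n$ so large that $\ell_0<10^{-3}$. Let $\Lambda_j$ be the convolution of the triangle wave $\dist(\lambda/2\pi,\Z)$ with a fixed smooth even probability density, rescaled to have support in $[-\ell_j,\ell_j]$. The function $\Lambda_j$ is even and $2\pi$-periodic, $0\le\Lambda_j\le1/2$, and $|\Lambda_j'|=1/(2\pi)$ at distance more than $\ell_j$ from $\pi\Z$. Set $\zeta_0=1$ and $\zeta_j(\lambda)=\zeta((|\lambda|-R_j)/\ell_j)$ for $j\ge1$. Define
\[
 \tau_j=D_j\Bigl(1+\frac{\Lambda_j}{50}\Bigr),\qquad \tau=\sum_{j\ge0}(\zeta_j-\zeta_{j+1})\tau_j,\qquad \Phi(\lambda)=\int_0^\lambda\tau,\qquad E=e^{-\ii\Phi}.
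\]
On $\supp\psi_j$ the function $\tau$ is a convex combination of those $\tau_i$ with $j-2\le i\le j$. Since $1.01^{-4}>0.96$, on this set
\begin{equation}\label{tau}
 0.96D_j\le\tau\le1.01D_j,\qquad |\tau^{(r)}|\le C_rD_j\ell_j^{-r}.
\end{equation}
We first prove \eqref{k1}--\eqref{k3} for
\[
 k_j^0(x)=\frac1{2\pi}\int\psi_j(\lambda)\mu(\lambda)e^{\ii(\lambda x-\Phi(\lambda))}d\lambda.
\]

\emph{Step 2. Decay.} Let $|x/D_j-1|\ge0.05$ and put $M=\ell_j(D_j+|x|)\ge(D_j+|x|)^{1/2}$. Pass to the variable $\lambda/\ell_j$. By \eqref{tau}, the first derivative of the phase is at least $cM$ in absolute value, and the higher derivatives are $O(M)$. The amplitude and its derivatives are $O(R_j^m)$. Integrating by parts $r$ times gives $|k_j^0(x)|\le C_rR_j^{m+1}M^{-r}$. As $R_j\le D_j$, it follows that
\begin{equation}\label{dec}
 |k_j^0(x)|\le C_K(D_j+|x|)^{-K}\qquad\text{if }|x/D_j-1|\ge0.05.
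\end{equation}

\emph{Step 3. The echoes.} The part of $\supp\psi_j$ on which some $\zeta_i$ lies strictly between $0$ and $1$ has measure $O(\ell_j)$. It contributes $O(R_j^mD_j^{-1/2})$ to $k_j^0(x)$. The rest is covered by a bounded number of disjoint intervals $I$, on each of which $\tau=\tau_i$ for one $i\in[j-2,j]$.

On such an interval $\Phi$ coincides with a primitive $\Phi_i$ of $\tau_i$, and $\Phi_i(\lambda+2\pi)=\Phi_i(\lambda)+2\pi c_i$, where $c_i$ is the mean value of $\tau_i$. The integral over $I$ therefore equals
\[
 \int_0^{2\pi}e^{\ii(\lambda x-\Phi_i(\lambda))}A_x(\lambda)\,d\lambda,\qquad
 A_x(\lambda)=\sum_{r\in\Z}(\mathbf 1_I\psi_j\mu)(\lambda+2\pi r)\,e^{2\pi\ii r(x-c_i)}.
\]
The supremum and the total variation of $\mathbf 1_I\psi_j\mu$ are $O(R_j^m)$. So the variation of $A_x$ on $[0,2\pi]$ is $O(R_j^m)$. Counting terms and summing by parts, we also get
\[
 |A_x|\le CR_j^m\min\bigl(R_j,\ 1/\dist(x-c_i,\Z)\bigr).
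\]
Apart from a set of length $4\ell_i$, the segment $[0,2\pi]$ consists of two intervals on which $|\Phi_i''|=D_i/(100\pi)$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{St} bounds the integral over each of them by $CD_i^{-1/2}$ times the sum of the supremum and the variation of $A_x$. Hence
\[
 |k_j^0(x)|\le CR_j^mD_j^{-1/2}G_j(x),\qquad G_j(x)=\sum_{\max(0,j-2)\le i\le j}\min\bigl(R_j,\ 1/\dist(x-c_i,\Z)\bigr).
\]
The function $G_j$ has period $1$, with $\int_0^1G_j\le C(1+j)$ and $\int_0^1G_j^2\le CR_j$. Together with \eqref{dec}, this gives \eqref{k1} and \eqref{k2} for $k_j^0$.

\emph{Step 4. Causality.} Call a sequence of Schwartz functions, indexed by $n$, \emph{negligible} if each of its Schwartz seminorms is $O(n^{-K})$ for every $K$. Apply \eqref{dec} with $\mu=(\ii\lambda)^r$, $r\ge0$, and sum over $j$. This shows that the real distribution $\F^{-1}E$ is smooth on $(-\infty,2)$ and that $(1-\zeta)\F^{-1}E$ is negligible. Hence
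\[
 E_+=\F(\zeta\,\F^{-1}E)=E+e_n,
\]
where $e_n$ is negligible. The bounded multiplier $E_+$ preserves real functions and causal functions.

By \eqref{tau}, $|E^{(r)}(\lambda)|\le C_r(n\jp\lambda^2)^r$. So for $n\ge n_0$ the real even function
\[
 \eta=\log|E_+|=\tfrac12\log\bigl(1+2\operatorname{Re}(e_n\overline E)+|e_n|^2\bigr)
\]
is negligible. We now divide $E_+$ by its outer factor. Put
\[
 \gamma=2\cdot\mathbf 1_{(0,\infty)}\F^{-1}\eta,\qquad \gamma_1=\sum_{r\ge1}\frac{(-\gamma)^{*r}}{r!},\qquad B_n=E_+e^{-\widehat\gamma}=E_+(1+\widehat\gamma_1).
\]
Since $\operatorname{Re}\widehat\gamma=\eta$, we have $|B_n|=1$. The function $\gamma_1$ is real and causal. For $K\ge2$ the norm $\sup_x\jp x^K|h(x)|$ is submultiplicative under convolution up to a constant, so $|\gamma_1(x)|\le C_K\jp x^{-K}$ uniformly in $n$. Thus $B_n$ is the transfer function of a causal all-pass filter, and it is smooth with polynomially bounded derivatives.

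Finally,
\[
 k_j=k_j^0+k_j^0*\gamma_1+\F^{-1}\bigl(\psi_j\mu\,e_n(1+\widehat\gamma_1)\bigr).
\]
The function $e_n(1+\widehat\gamma_1)$ is negligible. So the last term is $O((D_j+|x|)^{-K})$ on the whole line for every $K$, and it satisfies \eqref{k1}--\eqref{k3}. Convolution with $\gamma_1$ preserves \eqref{k1} and \eqref{k2} by Minkowski's inequality.

It also turns \eqref{dec} into \eqref{k3}. Indeed, let $|x/D_j-1|\ge0.07$. Where $|(x-t)/D_j-1|<0.05$ we have $|t|\ge c(D_j+|x|)$, and we use the decay of $\gamma_1$ and the bound $|k_j^0|\le CR_j^{m+1}$. Elsewhere we use \eqref{dec} and $(D_j+|x-t|)\jp t\ge c(D_j+|x|)$. Lemma \ref{lem:filter} is proved. \qed
\end{appendices}

\end{document}
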